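\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gd}{\mathcal{G}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\range}{\mathrm{range}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\on}{\mathrm{on}}

\title{Statistically Efficient Sketching for Least-Squares in a Single Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether a least-squares (LS) problem with $n$ observations and $p$ features can be sketched in one pass without losing statistical accuracy. Standard sketches with $r$ rows inflate the mean-squared prediction error by a factor of order $n/r$. We show that this loss is avoidable for every design matrix, whatever the order of its rows. Our sketch keeps $r$ re-scaled rows and one correction vector, and it is computed in one pass in nearly input-sparsity time. For designs with polynomially bounded integer entries and $r\gtrsim p\log^2 n$, the factor $n/r$ becomes $1+O((p/r)\log\log n)$. The same sketch has small relative error for all response vectors simultaneously. A deterministic variant attains $1+O((p/r)\log^3 n)$ on arbitrary real designs. For generalized linear models with bounded curvature ratio, the randomized algorithm reproduces the full-data estimator to within a small fraction of its statistical error, using $p\,\mathrm{polylog}(n)$ rows. Finally, we prove that an excess of order $p/r$ is necessary for every one-pass algorithm with comparable memory, when $r\le p^{3/2}$.
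\end{abstract}

\section{Introduction}

A sketching algorithm reads a large data set once, keeps a small summary, and fits a model to the summary. Raskutti and Mahoney~\cite{RM15} showed that, for least-squares, the verdict on this approach depends on the criterion. From an \emph{algorithmic perspective} it is very accurate, since a small sketch nearly minimizes the residual sum of squares. From a \emph{statistical perspective} it is wasteful, since a standard sketch with $r$ rows estimates the true coefficients about as well as $r$ observations would. In this paper we show that the statistical loss is not a necessary cost of speed, of small size, or of reading the data only once. We construct a sketch that has all three properties and is nearly as efficient as the full-data estimator, and we bound from below the small loss that remains.

\subsection{Overview of the problem}

Let $X\in\R^{n\times p}$ have rank $p<n$ and nonzero rows $x_1^T,\dots,x_n^T$, and let $Y\in\R^n$ have entries $y_i$. For a sketching matrix $S$ with at most $r$ rows, the full and the sketched estimators are
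\[
\beta_{OLS}=X^\dagger Y,\qquad \beta_S=(SX)^\dagger SY .
\]
In the statistical setting $X$ is fixed and
\begin{equation}\label{eq:model}
Y=X\beta+\epsilon,\qquad \E[\epsilon]=0,\qquad \E[\epsilon\epsilon^T]=I .
\end{equation}
The \emph{prediction efficiency} (PE) of $S$ is the ratio of the mean-squared prediction error of $\beta_S$ to that of $\beta_{OLS}$.

We require the pairs $(x_i,y_i)$ to be read once, in the given order, and we assume nothing about that order. In particular, late rows may point in directions that early rows barely cover. A PE of exactly one can be had by accumulating $X^TX$ and $X^TY$. With classical arithmetic this takes order $np^2$ time when the rows are dense, and it can take order $p^2$ memory even when every row has two nonzero entries. The problem is to obtain a PE close to one at roughly the cost of sampling $r$ rows, with $r$ nearly linear in $p$.

\subsection{Prior results}

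Leverage-score sampling and random projections give relative error $1+O(p/r)$ in the residual sum of squares for each fixed $Y$, and suitable sketches can be computed in input-sparsity time~\cite{DMM06,DMMW12,CW13}. Following Ma et al.~\cite{MMY15}, Raskutti and Mahoney~\cite{RM15} examined these sketches under~\eqref{eq:model} and bounded their PE by $O(n/r)$. They obtained a better bound only when a few rows carry most of the leverage. Pilanci and Wainwright~\cite{PW16} proved a matching lower bound for sketches with $\|\E[S^T(SS^T)^{-1}S]\|=O(r/n)$. Dobriban and Liu~\cite{DL19} found the exact asymptotic loss, which is $(n-p)/(r-p)$ for orthogonal projections. The randomized designs of Derezi\'nski et al.~\cite{DCMW19} treat the two perspectives together, and their bound on the PE is again of order $n/r$.

The known ways of recovering full efficiency each give up one of our requirements. The iterative Hessian sketch~\cite{PW16} and its successors (see~\cite{CXYZ26} for a recent one) read the data several times. Averaged and variance-reduced stochastic gradient methods~\cite{PJ92,FGKS15} read it once, but they need independent, identically distributed rows. Exact coresets~\cite{MJF19} keep order $p^2$ rows.

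For generalized linear models (GLMs) there is no analogue of the exact summary $(X^TX,X^TY)$. Coresets for these models~\cite{MSSW18,WY23} approximate the loss to relative error, and statistical accuracy would require a relative error of order $p/n$. Renewable estimators~\cite{LS20} keep a $p\times p$ information matrix, and their efficiency is asymptotic and rests on regularity of the stream.

\subsection{Our approach and main results}

When ordinary sampling discards a row, it perturbs the estimating equations in proportion to the residual of that row. The squared residuals sum to about $n$, and this is the origin of the factor $n/r$. We \emph{compensate} for each change of weight by adding to a single vector whatever is needed to keep the gradient at the current fit $\hat b$ unchanged. The perturbation is then proportional to $x_i^T(\hat b-\beta)$, and the squares of these quantities sum to about $p\log n$. The difficulty is that $\hat b$ is itself computed from the sketch, so each error feeds into all later corrections.

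In Section~\ref{sec:framework} we define compensated sketches. We show that their efficiency is governed by one $n\times n$ matrix, which absorbs all of this feedback. Section~\ref{sec:main} contains four results.
\begin{enumerate}
\item Compensated leverage-score sampling has PE $1+O((p/r)\log(2\lambda))$ and runs in one pass in time $O(\nnz(X)\log n+\lambda rp^2)$ (Theorem~\ref{thm:main}). Here $\lambda$ measures the online leverage of $X$, and $\lambda=O(\log n)$ for polynomially bounded integer entries.
\item A deterministic one-pass sketch has PE $1+O((p/r)\log^3n)$ for every real $X$ (Theorem~\ref{thm:det}).
\item The randomized algorithm is also nearly efficient for GLMs with bounded curvature ratio, including logistic regression with bounded linear predictors (Theorem~\ref{thm:glm}).
\item For $p\le r\le p^{3/2}$, every one-pass algorithm with $(r/20)\log_2 p$ bits of memory has PE $1+\Omega(p/r)$ on some design with at most two nonzero entries per row (Theorem~\ref{thm:lower}).
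\end{enumerate}
Section~\ref{sec:discussion} discusses what remains open. All proofs are in the appendix.

\subsection{Additional related work}

Our rule for choosing rows combines the online row sampling of Cohen, Musco and Pachocki~\cite{CMP16} with repeated sparsification, as in Kyng et al.~\cite{KPPS17}; see also Goranci et al.~\cite{GKPZZ26}. Those works approximate $X^TX$ spectrally, which by itself leaves the PE at order $n/r$.

The compensation is a control variate of a familiar kind. It appears in the difference estimator of survey sampling~\cite{SSW92} and in variance-reduced gradient methods~\cite{JZ13}. Using the point $0$ in place of the current fit gives the partial sketch analyzed by Ahfock et al.~\cite{AAR21}, whose error grows with $\|X\beta\|_2^2$. The closest idea we know is that of Khan and Swaroop~\cite{KS21}. They relabel stored examples with the current model's predictions in order to reconstruct past gradients, and they suggest leverage scores as a future way of choosing the examples. We are not aware of an efficiency guarantee for any such method on an arbitrary fixed design. One step of our analysis, Lemma~\ref{lem:energy}, is a regret bound in the style of Azoury and Warmuth~\cite{AW01}.

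\section{General framework and structural results}\label{sec:framework}

In this section we recall the performance criteria, define compensated sketches, and reduce the criteria to norms of one matrix.

We write $\|\cdot\|$ for the spectral norm and $\|u\|_A^2=u^TAu$. The letters $c$ and $C$ denote positive universal constants. Arithmetic on real numbers is exact and has unit cost. Let $U\in\R^{n\times p}$ be an orthonormal basis of the column space of $X$, and let $H_t=\sum_{i\le t}x_ix_i^T$. The leverage score and the online leverage score of row $i$ are
\[
\ell_i=x_i^TH_n^{-1}x_i,\qquad \ell_i^{\on}=x_i^TH_i^\dagger x_i\ \ge\ \ell_i .
\]
We put $\lambda=p^{-1}\sum_i\ell_i^{\on}\ge1$. If $X$ has integer entries, then in every row order
\begin{equation}\label{eq:lambda}
\lambda\le 1+\log\big(n\max_{i,j}X_{ij}^2\big).
\end{equation}
Bounds of this type are due to~\cite{CMP16,WY22}, and we include a short proof.

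\subsection{A framework for compensated sketches}

We use the three criteria of~\cite{RM15}, namely prediction efficiency, residual efficiency and worst-case error:
\[
C_{PE}(S)=\frac{\E\|X(\beta_S-\beta)\|_2^2}{\E\|X(\beta_{OLS}-\beta)\|_2^2},\qquad
C_{RE}(S)=\frac{\E\|Y-X\beta_S\|_2^2}{\E\|Y-X\beta_{OLS}\|_2^2},
\]
\[
C_{WC}(S)=\sup_{Y\notin\range(X)}\frac{\|Y-X\beta_S\|_2^2}{\|Y-X\beta_{OLS}\|_2^2}.
\]
The expectations are over the noise in~\eqref{eq:model}. The matrix $S$ may depend on $X$ and on random coins, but not on $Y$.

To cover GLMs as well, let row $i$ carry a differentiable loss $f_i:\R\to\R$ with
\begin{equation}\label{eq:curv}
1\le\frac{f_i'(z)-f_i'(z')}{z-z'}\le\gamma\qquad\text{for all }z\ne z',
\end{equation}
and let $L_t(b)=\sum_{i\le t}f_i(x_i^Tb)$. LS is the case $f_i(z)=\frac12(z-y_i)^2$, for which we may take $\gamma=1$.

A \emph{compensated sketch} consists of weights $w_i\ge0$ and a vector $g\in\R^p$, all initially zero. Only rows of positive weight are stored. The objective and the Gram matrix of the sketch are
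\[
F(b)=\sum_iw_if_i(x_i^Tb)+g^Tb+\text{const},\qquad A=\sum_iw_ix_ix_i^T,
\]
and its \emph{fit} is the minimum-norm minimizer of $F$. There are two operations.
\begin{itemize}
\item \emph{Insert} the next row with weight $1$.
\item \emph{Change the weight} of row $i$ by $\Delta$, using a point $\hat b$ called the \emph{anchor}:
\begin{equation}\label{eq:comp}
w_i\leftarrow w_i+\Delta,\qquad g\leftarrow g-\Delta\,f_i'(x_i^T\hat b)\,x_i .
\end{equation}
\end{itemize}
The update~\eqref{eq:comp} leaves $\nabla F(\hat b)$ unchanged. For the analysis we adjust the constant so that $F(\hat b)$ is unchanged too. After $t$ insertions we then have
\begin{equation}\label{eq:F}
F(b)=L_t(b)+\sum_{\text{changes}}\Delta\,D_i(b,\hat b),
\end{equation}
where each term has its own $\Delta$, $i$ and $\hat b$, and
\[
D_i(b,\hat b)=f_i(x_i^Tb)-f_i(x_i^T\hat b)-f_i'(x_i^T\hat b)\,x_i^T(b-\hat b)\ \ge\ 0 .
\]

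\subsection{Structural results on compensated sketches}

For LS, the objective is a quadratic form in the full residual vector $Y-Xb$, although few rows are stored. The next lemma describes how this form evolves and what it controls.

\begin{lemma}\label{lem:struct}
Consider LS with weights that do not depend on $Y$. Suppose that $F(b)=\frac12(Y-Xb)^TG(Y-Xb)$ for all $b$ and $Y$, where $G\succeq0$. Then $A=X^TGX$, and the fit is $BY$ with $B=A^\dagger X^TG$. Moreover:
\begin{enumerate}
\item[(a)] $B^TAB\preceq G$. If $x_i\in\range(A)$, then $v_i=B^Tx_i$ lies in $\range(G)$ and satisfies
\[
X^Tv_i=x_i,\qquad \|v_i\|_2^2\le\|G\|\,x_i^TA^\dagger x_i .
\]
Changing the weight of such a row by $\Delta$ with anchor $BY$ adds $\Delta v_iv_i^T$ to the matrix of the form.
\item[(b)] Suppose that $G=I+N$ with $\|N\|\le1/2$. Let $W$ have the rows $\sqrt{w_i}\,e_i^T$ for $w_i>0$, and let $S=WXB$. Then $SX=WX$, the estimator $\beta_S$ equals the fit, and it is unbiased under~\eqref{eq:model}. Its criteria satisfy
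\[
C_{PE}(S)\le1+\frac4p\|U^TN\|_F^2,\qquad C_{PE}(S)\le C_{WC}(S)\le1+4\|N\|^2,
\]
\[
C_{RE}(S)=1+\frac{p}{n-p}\big(C_{PE}(S)-1\big),\qquad
\mathrm{Cov}(\beta_S)\preceq C_{WC}(S)\,\mathrm{Cov}(\beta_{OLS}).
\]
\end{enumerate}
\end{lemma}

We make three comments on this lemma.
\begin{itemize}
\item The sketched design $SX$ is an ordinary re-scaled sample of rows. Only $SY$ differs from ordinary sampling, in that it holds fitted values. The matrix $S$ is dense and is never formed. When $N$ is small, the row space of $S$ is close to $\range(X)$, so the hypothesis of the lower bound in~\cite{PW16} fails.
\item An ordinary sketch $S_0$ has $G=S_0^TS_0$, which has rank at most $r$ and cannot be close to $I$. Compensation replaces each update $\Delta e_ie_i^T$ by $\Delta v_iv_i^T$. The two have the same effect on $X^TGX$, but the norm of the second is smaller by about a leverage score.
\item The inequality $C_{PE}\le C_{WC}$ holds for every rank-preserving $S$, by the same proof. Hence the usual $1+O(p/r)$ guarantees have to be read with $Y$ fixed before $S$ is drawn. Our bounds on $C_{WC}$ hold with the supremum taken after $S$ is drawn.
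\end{itemize}

\section{Main theoretical results}\label{sec:main}

In this section we give upper bounds for a randomized and a deterministic compensated sketch, extend the first to GLMs, and state lower bounds for all one-pass algorithms.

\subsection{Random sampling method}\label{sec:alg}

Put $\tau=10p/r$ and $\theta=1/(4\gamma^2)$. The algorithm works in steps. At the start of a step it computes the fit $\hat b$, which is the anchor throughout that step. Using the matrix $A$ from the start of the step, it assigns to each row it handles a score $s_i$ with
\begin{equation}\label{eq:score}
x_i^TA^\dagger x_i\le s_i\le2\,x_i^TA^\dagger x_i ,
\end{equation}
and with $s_i=\infty$ if $x_i\notin\range(A)$. Scores are computed by a small random projection, as in~\cite{DMMW12}.

To \emph{toss} row $i$ means the following. If $w_is_i\ge\tau$, do nothing. Otherwise use~\eqref{eq:comp} to change its weight to $\tau/s_i$ with probability $w_is_i/\tau$, and to $0$ with the remaining probability. There are two kinds of steps.
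\begin{itemize}
\item A \emph{reading step} inserts rows one at a time and adds up their scores. As long as the total, including the current row, is at most $\theta$, the current row is tossed. We call such rows \emph{light}. The first row that takes the total above $\theta$ keeps weight $1$ and \emph{closes} the step.
\item A \emph{thinning step} tosses every stored row. One is performed after every $\lceil p/\theta\rceil$ closed reading steps.
\end{itemize}
When the rows are exhausted, the algorithm returns the fit. For LS we use $\gamma=1$, and $S_{Comp}$ denotes the matrix $S$ of Lemma~\ref{lem:struct}(b).

\begin{theorem}\label{thm:main}
Let $0<\delta\le1/2$ and $r\ge C\lambda p\log(n/\delta)$. For every $X$ there is an event $\Gd$, determined by the coins and of probability at least $1-\delta$, on which the following hold. The algorithm stores at most $r$ rows at any time, it uses
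\[
O\big(\nnz(X)\log(n/\delta)+\lambda rp^2\big)
\]
operations, its output is unbiased under~\eqref{eq:model}, and
\[
C_{WC}(S_{Comp})\le1+C\,\frac pr\,\lambda\log(n/\delta).
\]
In addition, with expectations taken over the coins,
\begin{align*}
\E[\,C_{PE}(S_{Comp})\mid\Gd\,]&\le1+C\,\frac pr\,\log(2\lambda),\\
\E[\,C_{RE}(S_{Comp})\mid\Gd\,]&\le1+C\,\frac{p^2}{r(n-p)}\,\log(2\lambda).
\end{align*}
\end{theorem}

For polynomially bounded integer entries, a PE of $1+\kappa$ therefore needs only
\[
r=O\big(p\log^2n+\kappa^{-1}p\log\log n\big)
\]
rows, whereas standard sketches need order $n$. No assumption is made on the distribution of the leverage scores. By Lemma~\ref{lem:struct}(b), the bound on $C_{WC}$ also bounds the variance inflation of every coefficient and every linear contrast.

For dense rows, the leading term of the running time is $np\log(n/\delta)$ in place of $np^2$. For sparse rows the gain is in memory. The running time above uses a $p\times p$ factorization of $A$, but this can be recomputed from the stored rows when needed. All that must be carried from one row to the next is $r$ rows and $O(r)$ further numbers.

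\subsection{Deterministic method}

The parameter $\lambda$ can be large if the rows grow exponentially along the stream. At the price of a slower algorithm, we can remove both $\lambda$ and the randomness.

\begin{theorem}\label{thm:det}
Let $r\ge Cp\log^3n$. There is a deterministic, polynomial-time, one-pass algorithm that keeps at most $r$ rows and $O(r)$ further numbers, and whose sketching matrix $S_{Det}$ satisfies, for every real $X$,
\[
C_{PE}(S_{Det})\le C_{WC}(S_{Det})\le1+C\,\frac pr\,\log^3n .
\]
\end{theorem}

The algorithm applies the sparsifier of~\cite{BSS12} in a merge-and-reduce tree~\cite{BS80}, and compensates at the fit of each node.

\subsection{Generalized linear models}

Now let the losses $f_i$ be random, independent of the coins, and subject to~\eqref{eq:curv}. Suppose that for some fixed $\beta$ the variables $\epsilon_i=-f_i'(x_i^T\beta)$ satisfy
\begin{equation}\label{eq:glm}
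\E[\epsilon_i\mid f_1,\dots,f_{i-1}]=0,\qquad \E[\epsilon_i^2]\le\sigma^2 .
\end{equation}
Let $\widehat\beta$ minimize the full loss $L_n$, and let $\widetilde\beta$ be the output of the algorithm of Section~\ref{sec:alg}.

\begin{theorem}\label{thm:glm}
Assume~\eqref{eq:curv} and~\eqref{eq:glm}. Let $0<\delta\le1/2$ and $r\ge Cp(\gamma^2+\lambda\log(n/\delta))$. For every $X$ there is an event $\Gd$, determined by the coins and of probability at least $1-\delta$, on which the algorithm stores at most $r$ rows and computes $O(\gamma^2\lambda p)$ fits, and such that
\[
\E\big[\|X(\widetilde\beta-\widehat\beta)\|_2^2\mid\Gd\big]\le C\gamma^4\lambda^2\,\frac pr\cdot\sigma^2p .
\]
If also $\E[\epsilon_i^2]\ge\sigma^2/\gamma$ for all $i$, then
\[
\E\big[\|X(\widetilde\beta-\widehat\beta)\|_2^2\mid\Gd\big]\le C\gamma^7\lambda^2\,\frac pr\cdot\E\|X(\widehat\beta-\beta)\|_2^2 .
\]
\end{theorem}

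To apply this, consider a canonical GLM with independent responses and cumulant function $\psi$. Suppose that $\alpha\le\psi''\le\gamma\alpha$ on a known closed interval that contains every $x_i^T\beta$. Continue $\psi$ quadratically outside the interval, and set $f_i(z)=(\psi(z)-y_iz)/\alpha$. All the hypotheses then hold with $\sigma^2=\gamma/\alpha$. The estimator $\widehat\beta$ is the maximum likelihood estimator whenever the linear predictors of the latter lie in the interval. For logistic regression and the interval $[-a,a]$ one can take $\gamma=e^a$.

Thus, for bounded $\gamma$ and $\lambda=O(\log n)$, a buffer of $O(\kappa^{-1}p\log^2n)$ rows reproduces $\widehat\beta$ up to a fraction $\kappa$ of its own mean-squared error. For example, a Bradley--Terry model with $p$ players of bounded strength can be fitted to this accuracy in one pass over any fixed schedule of games, storing a polylogarithmic number of games per player on average.

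\subsection{Lower bounds}

A \emph{one-pass algorithm with $M$ bits} is in one of $2^M$ states between consecutive rows. It may perform any computation, and it has free access to random coins. It need not be linear or unbiased, and what it keeps may depend on $Y$.

\begin{theorem}\label{thm:lower}
Let $p,r,n$ be powers of two with $2^{14}\le p\le r\le\min(n,p^{3/2})$. Let $\widetilde\beta$ be the output of a one-pass algorithm with $M\le\frac1{20}\,r\log_2p$ bits. Each of the following holds for some $X\in\{0,\pm1\}^{n\times p}$ of rank $p$ with at most two nonzero entries per row.
\begin{enumerate}
\item[(a)] For some $\beta$, under~\eqref{eq:model} with Gaussian noise,
\[
\E\|X(\widetilde\beta-\beta)\|_2^2\ge\Big(1+c\,\frac pr\Big)\,\E\|X(\beta_{OLS}-\beta)\|_2^2 .
\]
\item[(b)] For some $Y\in\{0,\pm1\}^n$, we have $\E\|X(\widetilde\beta-\beta_{OLS})\|_2^2\ge c\,np/r$.
\end{enumerate}
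Both statements remain true if, for each $X$, we condition on an event of probability at least $3/4$ determined by the coins.
\end{theorem}

A row of such a design takes $O(\log p)$ bits, so the memory in Theorem~\ref{thm:lower} is that of order $r$ rows. If each stored number is counted as one such word, part (a) shows that the excess PE in Theorem~\ref{thm:main} is optimal in this range up to a factor $O(\log\log n)$. Some upper limit on $r$ is needed, since $O(p^2)$ numbers suffice to compute $\beta_{OLS}$ exactly.

Part (b) separates the two perspectives. With responses of unit size, the squared distance to the full LS fit that one pass can achieve is at least of order $np/r$ in the worst case. Under the linear model with unit noise it is $O((p^2/r)\log\log n)$.

\section{Discussion and conclusion}\label{sec:discussion}

We have shown that a fast one-pass sketch can have prediction efficiency close to $1+O(p/r)$, the rate that~\cite{RM15} established for the residual criteria only. The rows that leverage-score sampling selects are adequate for this purpose. The loss of $n/r$ comes from dropping the gradient of the other rows, and one vector is enough to retain it. The same device gives a nearly efficient one-pass estimator for GLMs on arbitrary designs.

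Several gaps remain. We do not know whether the factor $\log(2\lambda)$ in Theorem~\ref{thm:main} is necessary. Our upper bounds assume exact arithmetic and exact fits while our lower bounds count bits, and we have not analyzed rounding. For logistic regression, Theorem~\ref{thm:glm} depends exponentially on the range of the linear predictors, and it does not cover non-smooth losses. Progress on these last two points will probably need scores that depend on the responses.

\appendix
\section{Proofs}

\subsection{Proof of Eqn.~\eqref{eq:lambda}}

Let $X_0$ be the $p\times p$ matrix of the rows that raise the rank when they arrive. Each of them has $\ell_i^{\on}=1$. Let $H_t'$ be $X_0^TX_0$ plus the sum of $x_ix_i^T$ over the other rows $i\le t$.

If row $t$ does not raise the rank, then $x_t^T(H_t')^{-1}x_t=\ell_t^{\on}$. Indeed, each side is the least squared norm of a vector of coefficients that expresses $x_t$ in terms of the available rows, and no such expression can use a later row of $X_0$. Hence $\det H'_{t-1}=(1-\ell_t^{\on})\det H_t'$, and
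\[
\lambda p\le p+\log\frac{\det X^TX}{(\det X_0)^2}.
\]
For integer entries $|\det X_0|\ge1$, and Hadamard's inequality gives $\det X^TX\le(n\max X_{ij}^2)^p$. \qed

\subsection{Proof of Lemma~\ref{lem:struct}}

Both $A$ and $X^TGX$ are the Hessian of $F$, and the normal equations give the fit.

(a) We have $B^TAB=G^{1/2}PG^{1/2}$, where $P=G^{1/2}XA^\dagger X^TG^{1/2}$ is an orthogonal projection. So $B^TAB\preceq G$. Since $v_i=GXA^\dagger x_i$, we get $X^Tv_i=AA^\dagger x_i=x_i$, and $G^2\preceq\|G\|G$ gives the bound on $\|v_i\|_2^2$. Finally,
\[
D_i(b,BY)=\tfrac12\big(x_i^T(BY-b)\big)^2=\tfrac12\big(v_i^T(Y-Xb)\big)^2 .
\]

(b) Now $A$ is invertible and $BX=I$. So $SX=WX$ has rank $p$, and $\beta_S=BY$ is unbiased. We can write
\[
XB=U(U^TGU)^{-1}U^TG=UU^T+U\Phi,\qquad \Phi=(U^TGU)^{-1}U^TN(I-UU^T).
\]
Since $\Phi U=0$, we have $\mathrm{Cov}(X\beta_S)=U(I+\Phi\Phi^T)U^T$. With $e=(I-UU^T)Y$ we also have $\|Y-X\beta_S\|_2^2=\|e\|_2^2+\|\Phi e\|_2^2$. Therefore
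\[
C_{PE}=1+\frac{\|\Phi\|_F^2}{p},\qquad C_{RE}=1+\frac{\|\Phi\|_F^2}{n-p},\qquad C_{WC}=1+\|\Phi\|^2 .
\]
All the claims follow, because $\Phi$ has $p$ rows and $\|(U^TGU)^{-1}\|\le2$. \qed

\subsection{Three lemmas on the sampling algorithm}

\paragraph{Scores.}
Thinning steps use the exact values $s_i=x_i^TA^\dagger x_i$. A reading step uses $s_i=\frac43\|\Omega Qx_i\|_2^2$, where $Q^TQ=A^\dagger$ and $\Omega$ is a fresh normalized Gaussian matrix with $C\log(n/\delta)$ rows. Membership in $\range(A)$ is tested, almost surely correctly, by an inner product with a Gaussian vector in the null space of $A$. There are at most $n$ reading steps. By the chi-squared tail bound and a union bound over steps and rows, \eqref{eq:score} holds throughout with probability at least $1-\delta/3$. In the analysis we replace any score that violates~\eqref{eq:score} by the exact value, and $\Gd$ will include the event that no replacement occurs.

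\paragraph{Notation.}
Let $F_k$, $A_k$, $b_k$ and $t_k$ be the objective, the Gram matrix, the fit and the number of rows read at the end of step $k$. The weights and the steps depend on $X$, $\gamma$ and the coins, but not on the losses. So, whatever the losses are, we may also run LS with the same $\theta$ and the same coins.

In that run write the matrix of the quadratic form as $I_t+N$, where $I_t$ is the projection onto the first $t$ coordinates. Let $T$ be the first step that ends with $\|N\|>1/2$, or the last step if there is none. By induction and Lemma~\ref{lem:struct}(a), up to the end of step $T$ we have
\[
N=\sum_{\text{tosses}}\Delta\,v_iv_i^T,
\]
where $v_i$ is formed from the matrix $B$ at the start of the step of the toss, and $N$ is supported on the rows already read. Each step $k\le T$ therefore begins with
\begin{equation}\label{eq:spectral}
\tfrac12H_{t_{k-1}}\preceq A_{k-1}\preceq\tfrac32H_{t_{k-1}},
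\end{equation}
and each row tossed in it has $\|v_i\|_2^2\le\frac32s_i$.

Call a toss \emph{active} if the weight $w$ of the row is less than $w'=\tau/s_i$. Other tosses have $\Delta=0$. Conditionally on the past, an active toss satisfies
\begin{equation}\label{eq:toss}
\E\Delta=0,\qquad|\Delta|\le w',\qquad\E\Delta^2=w(w'-w).
\end{equation}

\begin{lemma}\label{lem:count}
In the first $T$ steps, every tossed row has $\frac23\ell_i\le s_i\le8\ell_i^{\on}$. Among these steps there are at most $16\lambda p/\theta$ closed reading steps and at most $16\lambda$ thinning steps.
\end{lemma}

\begin{proof}
Fix a step $k\le T$. Let $H=H_{t_{k-1}}$ and $h_i=x_i^TH^\dagger x_i$, with $h_i=\infty$ outside $\range(H)$. By~\eqref{eq:score} and~\eqref{eq:spectral}, $\frac23h_i\le s_i\le4h_i$. Also $h_i\ge\ell_i$, since $H\preceq H_n$.

In a thinning step, a stored row has $H_i\preceq H$, so $h_i\le\ell_i^{\on}$. In a reading step, the light rows have $\sum h_i\le\frac32\theta\le1$. So each light row has $H_i\preceq2H$, and hence $\ell_i^{\on}\ge h_i/2\ge s_i/8$. This proves the first claim.

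The closing row has $H_i\preceq2H+x_ix_i^T$, so $\ell_i^{\on}\ge h_i/(2+h_i)\ge\min(s_i/16,1/2)$. The scores in a closed step add up to more than $\theta$, so its online leverage scores add up to at least $\theta/16$. Their sum over all rows is $\lambda p$, and both counts follow.
\end{proof}

The next lemma bounds the total error of the anchors. It holds for every outcome of the coins.

\begin{lemma}\label{lem:energy}
Fix losses satisfying~\eqref{eq:curv} and any $\beta\in\R^p$, and put $\epsilon_i=-f_i'(x_i^T\beta)$. Let $\mathcal I_j$ be the set of light rows of step $j$, and let $d_i=x_i^T(b_{j-1}-\beta)$ for $i\in\mathcal I_j$. Then every fit exists. For every $k$, with sums taken over the first $k$ steps,
\begin{multline}\label{eq:energy}
\frac14\sum_{\mathrm{light}}d_i^2+\frac12\|b_k-\beta\|_{A_k}^2
\ \le\ \big(F_k(\beta)-L_{t_k}(\beta)\big)\\
+\sum_{\mathrm{light}}\epsilon_id_i
+\sum_j\Big\|\sum_{i\in\mathcal I_j}\epsilon_ix_i\Big\|^2_{A_{j-1}^\dagger}
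+\frac12\sum_{\mathrm{closing}}\epsilon_i^2 .
\end{multline}
\end{lemma}

\begin{proof}
Let $\rho_j=\inf F_j$, so that $\rho_0=0$. The function $F_j$ is strongly convex on $\range(A_j)$ and affine along the null space of $A_j$. So if $\rho_j$ is finite, it is attained, and by~\eqref{eq:curv}
\begin{equation}\label{eq:sc}
F_j(b)\ge\rho_j+\tfrac12\|b-b_j\|_{A_j}^2\qquad\text{for all }b.
\end{equation}
We bound $\rho_j$ from below by induction. A thinning step keeps the objective convex and changes neither its value nor its gradient at $b_{j-1}$. So in that case $\rho_j=\rho_{j-1}$.

In a reading step, put $z_i=x_i^Tb_{j-1}$ and $u=\sum_{i\in\mathcal I_j}f_i'(z_i)x_i\in\range(A_{j-1})$. By~\eqref{eq:F}, a light row with new weight $w_i$ adds
\[
f_i(z_i)+f_i'(z_i)\,x_i^T(b-b_{j-1})+w_iD_i(b,b_{j-1})
\]
to the objective, and the last term is nonnegative. By~\eqref{eq:sc}, after the light rows the objective is everywhere at least
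\[
\rho_{j-1}+\sum_{i\in\mathcal I_j}f_i(z_i)-\tfrac12\|u\|^2_{A_{j-1}^\dagger}.
\]
By~\eqref{eq:curv}, we have $f_i(z_i)\ge f_i(x_i^T\beta)-\epsilon_id_i+\frac12d_i^2$ and $|f_i'(z_i)+\epsilon_i|\le\gamma|d_i|$. The light scores sum to at most $\theta$, so the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:cs}
\Big\|\sum_{i\in\mathcal I_j}a_ix_i\Big\|^2_{A_{j-1}^\dagger}\le\theta\sum_{i\in\mathcal I_j}a_i^2\qquad\text{for all real }a_i .
\end{equation}
Since $\theta\gamma^2=1/4$, it follows that
\[
\tfrac12\|u\|^2_{A_{j-1}^\dagger}\le\Big\|\sum_{i\in\mathcal I_j}\epsilon_ix_i\Big\|^2_{A_{j-1}^\dagger}+\frac14\sum_{i\in\mathcal I_j}d_i^2 .
\]
The closing row adds at least $\min f_i\ge f_i(x_i^T\beta)-\frac12\epsilon_i^2$. Summing these bounds over $j\le k$ and applying~\eqref{eq:sc} to $F_k(\beta)$ gives~\eqref{eq:energy}.
\end{proof}

We will use the matrix Freedman inequality~\cite{Tropp11} in the following form. Let a martingale of symmetric $n\times n$ matrices start at $0$. Suppose that its increments have norm at most $R$, and that the sum of their conditional second moments has norm at most $V_0$, almost surely. Then its norm ever reaches $u$ with probability at most $2n\exp(-u^2/(2V_0+2Ru/3))$.

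\begin{lemma}\label{lem:good}
Let $r\ge Cp(\gamma^2+\lambda\log(n/\delta))$. There is an event $\Gd$, determined by the coins and of probability at least $1-\delta$, on which no score is replaced, at most $r$ rows are stored at any time, $T$ is the last step, and at all times
\[
\|N\|^2\le137\,\tau\lambda\log(6n/\delta)\le1/4 .
\]
\end{lemma}

\begin{proof}
Consider $N$ toss by toss, stopped at the end of step $T$. It is a martingale by~\eqref{eq:toss}. Since $w'\|v_i\|_2^2\le\frac32\tau$, an increment has norm at most $\frac32\tau$, and its conditional second moment is at most $\frac32\tau\,w\,v_iv_i^T$. We therefore need to bound $\sum w\,v_iv_i^T$ over all tosses.

A thinning step contributes at most $B^TAB\preceq\frac32I$, by Lemma~\ref{lem:struct}(a). By Lemma~\ref{lem:count}, all thinning steps together contribute at most $24\lambda I$.

Light rows have $w=1$. For these we apply Lemma~\ref{lem:energy} to LS with an arbitrary $Y$, with $\beta=0$ and with $k=T-1$. Then $\epsilon_i=y_i$ and $d_i=v_i^TY$. The first term on the right of~\eqref{eq:energy} is $\frac12Y^TNY\le\frac14\|Y\|_2^2$. Using $y_id_i\le\frac18d_i^2+2y_i^2$ and~\eqref{eq:cs}, we obtain
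\[
\frac18\sum_{\mathrm{light}}(v_i^TY)^2\le\frac52\|Y\|_2^2 .
\]
The vectors $v_i$ do not depend on $Y$, so $\sum v_iv_i^T\preceq20I$ over the light rows of the first $T-1$ steps. The light rows of step $T$ add a matrix of trace at most $\frac32\theta\le1$.

The conditional second moments thus sum to at most $\frac32\tau(21+24\lambda)I\preceq68\tau\lambda I$. Put $u^2=137\tau\lambda\log(6n/\delta)$, which is at most $1/4$ by the assumption on $r$. By Freedman's inequality, the stopped martingale has norm below $u$ at all times, except with probability $\delta/3$. When this happens, $T$ is the last step.

For the storage bound, cut the run into at most $n$ periods, starting a new one at each thinning step. Let $K$ be the number of tosses in a given period that leave their row with positive weight. A toss does so with probability at most $w_is_i/\tau$. Since $\sum_iw_ix_i^TA^\dagger x_i\le p$, these probabilities add up to at most
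\[
2p/\tau+\lceil p/\theta\rceil\theta/\tau\le4p/\tau .
\]
Hence $\E\,2^K\le e^{4p/\tau}$, and $K>8p/\tau$ has probability at most $e^{-p/\tau}=e^{-r/10}\le\delta/(3n)$. A period has at most $\lceil p/\theta\rceil\le2p/\tau$ closing rows, because $\tau\le\theta$. Thinning never increases the number of stored rows. So, except with probability $\delta/3$, that number never exceeds $10p/\tau=r$. The scores account for the remaining $\delta/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\Gd$ be the event of Lemma~\ref{lem:good}. That lemma and Lemma~\ref{lem:struct}(b) give the storage bound, unbiasedness and the bound on $C_{WC}$.

\paragraph{Prediction efficiency.}
We bound $\E\|U^TN\|_F^2$ at the end of step $T$. Since $X^Tv_i=x_i$, we have $\|U^Tv_i\|_2^2=\ell_i$. Martingale increments are orthogonal, so~\eqref{eq:toss} and $\|v_i\|_2^2\le3\tau/(2w')$ give
\begin{equation}\label{eq:frob}
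\E\|U^TN\|_F^2\le\frac32\tau\sum_i\ell_i\ \E\sum_{\text{active tosses of }i}w\Big(1-\frac w{w'}\Big).
\end{equation}
By Lemma~\ref{lem:count}, every value of $w'$ for row $i$ lies between $\underline w_i=\tau/(8\ell_i^{\on})$ and $\overline w_i=3\tau/(2\ell_i)$. Define $\Psi_i=0$ until the first active toss of row $i$, and $\Psi_i=w_i\log(ew_i/\underline w_i)$ afterwards, with $0\log0=0$.

At the first active toss we have $w=1$, and the expected increase of $\Psi_i$ is $\log(ew'/\underline w_i)\ge1$. At a later one the expected increase is $w\log(w'/w)$. In both cases it is at least $w(1-w/w')$. So the expected inner sum in~\eqref{eq:frob} is at most the expected final value of $\Psi_i$.

If we regard $w_i$ as equal to $1$ before row $i$ arrives, it is a martingale of mean $1$. Hence
\[
\E\Psi_i\le\log(e\,\overline w_i/\underline w_i)=\log(12e\,\ell_i^{\on}/\ell_i).
\]
The numbers $\ell_i/p$ sum to one, so Jensen's inequality gives
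\[
\E\|U^TN\|_F^2\le\frac32\tau\sum_i\ell_i\log\frac{12e\,\ell_i^{\on}}{\ell_i}\le\frac32\,\tau p\log(12e\lambda).
\]
Conditioning on $\Gd$ at most doubles this bound. Lemma~\ref{lem:struct}(b) now gives $\E[C_{PE}\mid\Gd]\le1+120(p/r)\log(12e\lambda)$, and the bound on $C_{RE}$ follows.

\paragraph{Running time.}
We maintain the vector $\sum_iw_iy_ix_i-g$, an orthonormal basis of $\range(A)$, and a Cholesky factor of $A$ in that basis. This costs $O(p^2)$ for each newly stored row. A thinning step, including rebuilding the factor, costs $O(rp^2)$. On $\Gd$ there are $O(\lambda)$ periods with at most $r$ newly stored rows in each, so these operations cost $O(\lambda rp^2)$ in total.

At the start of a reading step, the fit, the matrix $\Omega Q$ and the test vector take $O(p^2\log(n/\delta))$ operations. There are $O(\lambda p)$ steps, so this costs $O(rp^2)$ in total. Scoring an arriving row and applying~\eqref{eq:comp} takes $O(\nnz(x_i)\log(n/\delta))$ operations. \qed

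\subsection{Proof of Theorem~\ref{thm:det}}

We use the theorem of Batson, Spielman and Srivastava~\cite{BSS12}. Given $A=\sum_iw_ix_ix_i^T$ and $0<\eta<1$, it finds in deterministic polynomial time new nonnegative weights on at most $C_0p/\eta^2$ of the same rows, whose Gram matrix $A'$ satisfies $(1-\eta)A\preceq A'\preceq(1+\eta)A$. Here $C_0\ge1$ is universal.

Each arriving row forms a sketch of level $0$, with $G=e_ie_i^T$. Whenever two sketches have the same level, we add their objectives and compute the fit. We then move to the sparsified weights by~\eqref{eq:comp}, with that fit as the anchor, and raise the level by one. At the end we add all remaining objectives. Levels are at most $D=\lfloor\log_2n\rfloor$, and at most $D+2$ sketches exist at any time. So with $\eta^2=C_0(D+2)p/r$ we keep at most $r$ rows and $D+2$ correction vectors.

By Lemma~\ref{lem:struct}(a), a sparsification replaces $G$ by $G+B^T(A'-A)B$, which lies between $(1-\eta)G$ and $(1+\eta)G$. Adding objectives adds matrices that are supported on disjoint sets of rows. By induction on the level, the final matrix satisfies
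\[
(1-\eta)^DI\preceq G\preceq(1+\eta)^DI .
\]
The assumption on $r$ gives $D\eta\le1/4$, so $\|G-I\|\le2D\eta\le1/2$. Lemma~\ref{lem:struct}(b) gives $C_{WC}\le1+16D^2\eta^2$. \qed

\subsection{Proof of Theorem~\ref{thm:glm}}

Let $\Gd$ be the event of Lemma~\ref{lem:good}. The number of fits is bounded by Lemma~\ref{lem:count}. All sums below run over the first $T$ steps.

\paragraph{Error of the anchors.}
Let $k\le T$ be a stopping time for the coins, and take expectations in~\eqref{eq:energy} at the true $\beta$. To see that this is legitimate, note that in step $j$ we have $d_i^2\le\theta\|b_{j-1}-\beta\|^2_{A_{j-1}}$ and $|\Delta|D_i(\beta,b_{j-1})\le\frac12\gamma\tau\|b_{j-1}-\beta\|^2_{A_{j-1}}$. By induction with~\eqref{eq:energy}, all terms are then bounded by a deterministic multiple of $\|\epsilon\|_2^2$.

Given the losses, the first term on the right of~\eqref{eq:energy} is a stopped martingale by~\eqref{eq:F}, so it has mean zero. Given the coins, $d_i$ depends only on $f_1,\dots,f_{i-1}$, so the second term has mean zero by~\eqref{eq:glm}. The $\epsilon_i$ are uncorrelated, so given the coins the last two terms have mean at most $(\theta+\frac12)\sigma^2$ per reading step. With Lemma~\ref{lem:count}, this gives
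\begin{equation}\label{eq:gamma}
\E\Big[\frac14\sum_{j\le k}\sum_{i\in\mathcal I_j}d_i^2+\frac12\|b_k-\beta\|^2_{A_k}\Big]\le\Gamma:=49\gamma^2\lambda p\sigma^2 .
\end{equation}
Define
\[
V(b)=\sum_j\sum_{i\in\mathcal I_j}\big(x_i^T(b_{j-1}-b)\big)^2+\sum_{j\text{ thinning}}\|b_{j-1}-b\|^2_{A_{j-1}} .
\]
Apply~\eqref{eq:gamma} once with $k=T$. Apply it again, for each $m\le16\lambda$, with $k$ equal to the earlier of $T$ and the step just before the $m$-th thinning step. This yields $\E V(\beta)\le4\Gamma+32\lambda\Gamma$.

By~\eqref{eq:curv} and $\nabla L_n(\widehat\beta)=0$,
\begin{equation}\label{eq:mle}
\gamma^{-1}\|U^T\epsilon\|_2\le\|X(\widehat\beta-\beta)\|_2\le\|U^T\epsilon\|_2 ,
\end{equation}
and $\E\|U^T\epsilon\|_2^2=\sum_i\ell_i\E\epsilon_i^2\le p\sigma^2$. By~\eqref{eq:spectral} and Lemma~\ref{lem:count},
\[
V(\widehat\beta)\le2V(\beta)+2(1+24\lambda)\|X(\widehat\beta-\beta)\|_2^2 .
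\]
Hence $\E V(\widehat\beta)\le C\gamma^2\lambda^2p\sigma^2$.

\paragraph{Error of the output.}
Let
\[
\xi=\sum_{\text{tosses}}\Delta\,\big(f_i'(x_i^T\widehat\beta)-f_i'(x_i^Tb_{j-1})\big)\,x_i ,
\]
where $j$ is the step of the toss. Given the losses, $\widehat\beta$ is fixed and $\xi$ is a sum of martingale increments. By~\eqref{eq:toss} and Lemma~\ref{lem:count}, each toss has $\ell_i\,\E\Delta^2\le\frac32\tau w$. Together with~\eqref{eq:curv}, this gives
\[
\E\|\xi\|^2_{H_n^{-1}}\le\tfrac32\gamma^2\tau\,\E V(\widehat\beta).
\]
On $\Gd$, equation~\eqref{eq:F} shows that $\xi$ is the gradient of the final objective at $\widehat\beta$, and the final Gram matrix is at least $\frac12H_n$. Strong convexity then gives $\|X(\widetilde\beta-\widehat\beta)\|_2\le2\|\xi\|_{H_n^{-1}}$. Since $\Gd$ has probability at least $1/2$, the first bound follows. If $\E\epsilon_i^2\ge\sigma^2/\gamma$, then~\eqref{eq:mle} gives $\E\|X(\widehat\beta-\beta)\|_2^2\ge p\sigma^2/\gamma^3$, and the second bound follows. \qed

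\subsection{Proof of Theorem~\ref{thm:lower}}

We show that the way an accurate estimator responds to the second half of the stream reveals the first half of the design. Let
\[
m=p/2,\qquad d=r/p,\qquad k=m/d,\qquad q=n/r,\qquad \nu=dq=n/p .
\]
These are all positive integers.

\paragraph{The design.}
Let $Z\in\{0,\pm1\}^{m\times m}$ be a $d\times d$ array of independent, uniformly random $k\times k$ signed permutation matrices. Every row and column of $Z$ has $d$ nonzero entries, so $\|Z\|\le d$. The first half of $X$ consists of $q$ copies of the row $(e_a^T,Z_{ab}e_b^T)$ for each nonzero entry $Z_{ab}$. The second half consists of $\nu$ copies of $(0,e_b^T)$ for each $b\le m$, in a fixed order. Then
\[
H:=X^TX=q\begin{pmatrix}dI&Z\\Z^T&2dI\end{pmatrix},\qquad \frac\nu3I\preceq H\preceq3\nu I .
\]
Fix $0\le\eta\le\nu$. Let $K=(H+\eta I)^{-1}$, and let $J(Z)$ consist of the last $m$ columns of $K$. For a second matrix $Z'$ of the same kind, with corresponding $H'$ and $K'$,
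\[
\tr\big((K'-K)(H-H')\big)=\tr\big(K'(H-H')K(H-H')\big)\ge\frac{\|H-H'\|_F^2}{(4\nu)^2}.
\]
The diagonal blocks of $H-H'$ vanish, so the left side is at most $2q\|J(Z)-J(Z')\|_F\|Z-Z'\|_F$. Also $\|H-H'\|_F^2=2q^2\|Z-Z'\|_F^2$. Therefore
\begin{equation}\label{eq:expand}
\|J(Z)-J(Z')\|_F\ge\frac{\|Z-Z'\|_F}{16\nu d}.
\end{equation}

\paragraph{The state does not determine $J(Z)$.}
Let $\mathsf s$ be the state of the algorithm after the first half, and let $\omega$ be any random variable independent of $Z$. Let $\Gd$ be the event on which we condition. It is determined by $Z$ and the coins, and it has probability at least $3/4$. We claim that every function $\widehat J$ of $(\mathsf s,\omega)$ satisfies
\begin{equation}\label{eq:J}
\E\big[\mathbf 1_{\Gd}\|\widehat J-J(Z)\|_F^2\big]\ge\frac{3c_0}{\nu^2}\cdot\frac{p^2}r,\qquad c_0=2^{-16}.
\end{equation}

To prove this, fix $Z'$ and any $j$ of its $md$ nonzero entries. Since $k!/(k-i)!\ge(k/e)^i$ for $i\le k$, the matrix $Z$ agrees with all $j$ entries with probability at most $(e/(2k))^j$. So $Z$ agrees with at least half of the nonzero entries of $Z'$ with probability at most
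\[
2^{md}\Big(\frac e{2k}\Big)^{md/2}=\Big(\frac{2e}k\Big)^{r/4}\le p^{-r/16}.
\]
The last inequality uses $k\ge\sqrt p/2$ and $p\ge2^{14}$.

Let $\widehat Z$ minimize $\|J(\widehat Z)-\widehat J\|_F$ over the possible values of $Z$. For fixed $\omega$, it takes at most $2^M$ values, and $2^Mp^{-r/16}\le1/2$. By a union bound, $\|Z-\widehat Z\|_F^2\ge md/2$ with probability at least $1/2$. With probability at least $1/4$, this happens together with $\Gd$. By~\eqref{eq:expand} and the triangle inequality, $\|\widehat J-J(Z)\|_F\ge\|Z-\widehat Z\|_F/(32\nu d)$. So the left side of~\eqref{eq:J} is at least $m/(2^{13}\nu^2d)=2^{-14}p^2/(\nu^2r)$, which proves the claim.

\paragraph{Part (a).}
Take $\eta=c_0q/6$, and draw $\beta\sim\mathcal N(0,\eta^{-1}I)$ independently of everything else. Given $X$, $Y$ and the coins, $\beta$ has mean $\bar\beta=KX^TY$ and covariance $K$. Moreover
\[
\tr(HK)=p-\eta\,\tr K\ge p-\frac{3\eta p}{\nu}=p-\frac{c_0p^2}{2r}.
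\]
Hence
\begin{equation}\label{eq:bayes}
\E\big[\mathbf 1_{\Gd}\big(\|X(\widetilde\beta-\beta)\|_2^2-p\big)\big]\ge\E\big[\mathbf 1_{\Gd}\|X(\widetilde\beta-\bar\beta)\|_2^2\big]-\frac{c_0p^2}{2r}.
\end{equation}

Let $\sqrt\nu\,\zeta_b$ be the sum of the noise over the $\nu$ copies of $(0,e_b^T)$, so that $\zeta\sim\mathcal N(0,I_m)$. Let $\omega$ consist of $\beta$, the coins, and the deviations of the second-half noise from its $m$ group means. Then $\omega$ is independent of $Z$. The vector $\zeta$ is independent of the triple formed by $Z$, $\omega$ and the first-half noise, and this triple determines $\mathsf s$ and $\Gd$.

The output $\widetilde\beta$ is a function of $(\mathsf s,\omega,\zeta)$. The posterior mean $\bar\beta$ equals $\sqrt\nu J(Z)\zeta$ plus a function of the triple. Put $\widehat J=\nu^{-1/2}\E_\zeta[\widetilde\beta\zeta^T]$, where $\E_\zeta$ integrates over $\zeta$ alone. This is a function of $(\mathsf s,\omega)$. Bessel's inequality gives
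\[
\E_\zeta\|X(\widetilde\beta-\bar\beta)\|_2^2\ge\frac\nu3\,\E_\zeta\|\widetilde\beta-\bar\beta\|_2^2\ge\frac{\nu^2}3\|\widehat J-J(Z)\|_F^2 .
\]
If $\widetilde\beta$ is not square-integrable in $\zeta$, we set $\widehat J=0$ and the inequality is trivial. By~\eqref{eq:J}, the right side of~\eqref{eq:bayes} is at least $c_0p^2/(2r)$. So for some $Z$ and $\beta$,
\[
\E\big[\|X(\widetilde\beta-\beta)\|_2^2\mid\Gd\big]\ge p+\frac{c_0p^2}{2r}.
\]
Since $\E\|X(\beta_{OLS}-\beta)\|_2^2=p$, this proves (a).

\paragraph{Part (b).}
Take $\eta=0$, let $\omega$ be the coins, and let $\zeta$ be uniform on $\{\pm1\}^m$. Give every row of the first half the response $0$, and every copy of $(0,e_b^T)$ the response $\zeta_b$. Then $\beta_{OLS}=\nu J(Z)\zeta$. With $\widehat J=\nu^{-1}\E_\zeta[\widetilde\beta\zeta^T]$, Bessel's inequality and~\eqref{eq:J} give
\[
\E\big[\mathbf 1_{\Gd}\|X(\widetilde\beta-\beta_{OLS})\|_2^2\big]\ge\frac{\nu^3}3\cdot\frac{3c_0p^2}{\nu^2r}=c_0\,\frac{np}r .
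\]
Some choice of $Z$ and $\zeta$ attains at least this value. \qed

\end{document}
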